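\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Hc}{H^{\mathrm{cts}}}
\DeclareMathOperator{\tr}{tr}

\title{Leverage Score Sampling for Neural Networks: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score sampling draws random features according to their importance for a regularized kernel matrix. [Lee, Shen, Song, Wang and Yu 20] extended the method to vector-valued features. They also showed that a wide two-layer ReLU network trained with weight decay agrees with neural tangent kernel ridge regression, under Gaussian and under leverage score initialization.

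We give short, self-contained proofs of these results. The only concentration bound we quote is the scalar Hoeffding inequality.
\begin{itemize}
\item The three equivalence theorems follow from one argument, with no induction over training time, no auxiliary kernel flow and no matrix concentration. The required widths decrease, and test prediction under leverage score initialization is covered as well.
\item The sampling theorem, with its leading constant, follows from one differential inequality, without matrix Bernstein, Lieb's concavity theorem or the Golden--Thompson inequality.
\end{itemize}
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) is a basic tool for fitting nonlinear functions. From inputs $x_1,\dots,x_n\in\R^d$, labels $Y\in\R^n$ and a parameter $\lambda>0$, it builds the predictor
\begin{align*}
z\mapsto [\K(z,x_1),\dots,\K(z,x_n)]\,(K+\lambda I)^{-1}Y,\qquad K_{ij}=\K(x_i,x_j).
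\end{align*}
When the kernel is an average,
\begin{align}\label{eq:kernel}
\K(x,z)=\E_{w\sim p}[\phi(x,w)^\top\phi(z,w)],
\end{align}
one can approximate it by sampling $m$ values of $w$ \cite{rr07}. The neural tangent kernel (NTK) \cite{jgh18} has this form, and its samples are the initial neurons of a network of width $m$.

Lee, Shen, Song, Wang and Yu \cite{lsswy20} developed this connection in four main theorems. Their Theorem~3.3 bounds the number of leverage score samples needed to approximate $K+\lambda I$ spectrally. Theorems~3.6 and~3.7 show that a regularized network with Gaussian initialization matches NTK ridge regression on the training data and at a test point. Theorem~3.9 gives the training statement under leverage score initialization.

Their sampling theorem rests on the intrinsic-dimension matrix Bernstein inequality. Their equivalence theorems rest on a simultaneous induction in continuous time: convergence bounds the weight movement, which bounds the kernel perturbation, which gives convergence. This induction is run once for each initialization. The test statement adds a comparison with the gradient flow of KRR. The leverage score statement adds an intermediate regression problem and the sampling theorem.

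This paper removes all of these steps. Our contributions are the following:
\begin{itemize}
\item One direct proof of the three equivalence theorems, in which the weight movement is bounded before anything is known about convergence.
\item A reduction of test prediction to training prediction through one almost conserved scalar.
\item A proof of the sampling theorem from the spectral theorem and Markov's inequality.
\end{itemize}

\section{Related work}

\paragraph{Leverage scores and kernel methods}
Sampling by leverage underlies spectral sparsification \cite{ss11}. Ridge versions for kernels appear in \cite{am15,b17,akm17}. The sampling theorem of \cite{lsswy20} generalizes Lemma~8 of \cite{akm17}. We keep the whitening step of those two proofs and replace the concentration argument.

\paragraph{Matrix concentration}
The intrinsic-dimension bounds of \cite{hkz12,m17,t15} use Lieb's concavity theorem. Exchangeable pairs, used for concentration by Chatterjee \cite{c07} and extended to matrices by Mackey et al.\ \cite{mjc14}, offer a more elementary route. Our resampling step is theirs, and Lemma~\ref{lem:trace} is a case of \cite[Lemma~3.4]{mjc14}.

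The closest work is by Martinez-Taboada and Ramdas \cite{mr26}. The shifted trace of $\cosh$ that we use as a potential appears in their Theorem~4.1. They combine it with exchangeable pairs for a Hoeffding bound, and with Lieb's theorem for the variance-sensitive bounds that leverage score sampling needs. We observe that for positive semidefinite summands, exchangeable pairs already give the variance-sensitive bound. We claim no novelty for the tail bound itself.

\paragraph{Convergence of neural networks}
The inductive scheme of \cite{lsswy20} follows \cite{dzps19,sy19,adh19}, and a similar bootstrap is used in the recent formalization \cite{z26}. We take from \cite{dzps19} the observation that only neurons near an activation boundary can switch. Perturbing the Jacobian in spectral norm is done in \cite{os20}.

For smooth models without regularization, Chizat, Oyallon and Bach \cite{cob19} bound the movement over a finite horizon using only that the residual does not grow; see also \cite{bl23}. We adapt this idea to ReLU with weight decay. The rescaling effect of weight decay on homogeneous networks is used in \cite{lg20,hwlc21}. Our bound on interpolation coefficients is the nonnegativity of the power function in kernel interpolation \cite{w05}.

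\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. A dot denotes a time derivative.

\section{Main results}

Section~\ref{sec:sampling} states the sampling theorem. Section~\ref{sec:nn} states one equivalence theorem and derives the three of \cite{lsswy20} from it.

\subsection{Kernel approximation with leverage score sampling}\label{sec:sampling}

Let $\K$ be as in Eq.~\eqref{eq:kernel}, where $p$ is a density on $\R^{d_1}$ and $\phi(x,w)\in\R^{d_2}$. Let $\Phi(w)\in\R^{n\times d_2}$ have rows $\phi(x_i,w)^\top$, so that $K=\E_p[\Phi(w)\Phi(w)^\top]$.

\begin{definition}[Ridge leverage function and statistical dimension]\label{def:lev}
For $\lambda>0$, put
\begin{align*}
q_\lambda(w)=p(w)\tr[\Phi(w)^\top(K+\lambda I)^{-1}\Phi(w)],\qquad
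s_\lambda(K)=\int q_\lambda(w)\,\dd w=\tr[(K+\lambda I)^{-1}K].
\end{align*}
\end{definition}

\begin{theorem}[Kernel approximation]\label{thm:sampling}
Let $\lambda\in(0,\|K\|)$, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$. Let $\wt q\ge q_\lambda$ be measurable with $S=\int\wt q<\infty$. Draw $w_1,\dots,w_m$ independently from $q=\wt q/S$, and set
\begin{align*}
\overline\Psi=\frac1{\sqrt m}\Big[\sqrt{p(w_1)/q(w_1)}\,\Phi(w_1),\ \dots,\ \sqrt{p(w_m)/q(w_m)}\,\Phi(w_m)\Big].
\end{align*}
If $m\ge 3\epsilon^{-2}S\ln(4s_\lambda(K)/\delta)$, then with probability at least $1-\delta$,
\begin{align}\label{eq:spectral}
(1-\epsilon)(K+\lambda I)\preceq\overline\Psi\,\overline\Psi^\top+\lambda I\preceq(1+\epsilon)(K+\lambda I).
\end{align}
\end{theorem}

\begin{remark}
Theorem~3.3 of \cite{lsswy20} assumes $m\ge3\epsilon^{-2}S\ln(16S\,s_\lambda(K)/\delta)$. That condition implies ours, because $\lambda<\|K\|$ gives $S\ge s_\lambda(K)>1/2$. With conjugate transposes, our proof also covers complex features.
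\end{remark}

\subsection{Application in training regularized neural networks}\label{sec:nn}

Let $\sigma(z)=\max\{z,0\}$. The NTK $\K_{\mathrm{ntk}}$ is the kernel~\eqref{eq:kernel} with $p$ the density of $\mathcal N(0,I_d)$ and $\phi(x,w)=x\,\mathbf 1[w^\top x\ge0]$. For unit vectors at angle $\theta$ it equals $\frac{\pi-\theta}{2\pi}\cos\theta$.

We give the test point the index $0$ and put $\Hc_{ij}=\K_{\mathrm{ntk}}(x_i,x_j)$ for $0\le i,j\le n$. A vector or matrix indexed by the data, when written without subscripts, contains only the training indices $[n]$.

\begin{assumption}[Data, as in \cite{lsswy20}]\label{ass:data}
The points $x_0,x_1,\dots,x_n$ are unit vectors, and $\Lambda_0:=\lambda_{\min}(\Hc)>0$.
\end{assumption}

Since $\Hc_{ii}=1/2$, we always have $\Lambda_0\le1/2$.

\begin{definition}[Training with regularization]\label{def:nn}
Fix $\kappa\in(0,1]$ and $\lambda>0$. Let $q$ be either $p$ (Gaussian initialization) or $q_\lambda/s_\lambda(\Hc)$ (leverage score initialization). Draw $w_r(0)\sim q$ and uniform signs $a_r$ for $r\in[m]$, all independently. Put $\rho=p/q$, $\rho_r=\rho(w_r(0))$, $W=(w_r)_{r\in[m]}\in\R^{md}$ and
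\begin{align*}
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sqrt{\rho_r}\,\sigma(w_r^\top x).
\end{align*}
Let $W(t)$ follow the gradient flow of $\frac12\sum_{i=1}^n(y_i-\kappa f(W,x_i))^2+\frac\lambda2\|W\|^2$. The predictions are $u_i(t)=\kappa f(W(t),x_i)$ for $0\le i\le n$.
\end{definition}

As in the proofs of \cite{lsswy20}, time is continuous. Any value in $[0,1]$ may be used for $\sigma'(0)$; see Section~\ref{sec:flow}. The predictions of NTK ridge regression are
\begin{align*}
u_i^*=\kappa^2\,[\Hc_{i1},\dots,\Hc_{in}]\,(\kappa^2\Hc+\lambda I)^{-1}Y,\qquad 0\le i\le n.
\end{align*}

\begin{theorem}[Equivalence between regularized training and KRR]\label{thm:nn}
Under Assumption~\ref{ass:data}, let $\epsilon,\delta\in(0,1)$, $\kappa\in(0,1]$ and $L\ge\max\{\|Y\|_\infty,\ln\frac{10n}{\epsilon\delta\Lambda_0}\}$. Put
\begin{align*}
T=\frac{8L}{\kappa^2\Lambda_0},\qquad m_0=\frac{10^8L^6n^4}{\kappa^4\Lambda_0^4}.
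\end{align*}
Suppose that $m\ge m_0\max\{1,\kappa/\epsilon\}$ and $0<\lambda\le L/\sqrt m$. For either initialization, the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item (Training data) $\|u(T)-u^*\|\le\epsilon$.
\item (Test data) If $\kappa\le\epsilon\Lambda_0/(2Ln)$, then $|u_0(T)-u_0^*|\le\epsilon$.
\end{enumerate}
\end{theorem}

The labels in \cite{lsswy20} are $O(1)$, so $L$ can be taken logarithmic in $n/(\epsilon\delta\Lambda_0)$. A larger $L$ accommodates any prescribed polylogarithmic factor in their condition $\lambda\le\wt O(1/\sqrt m)$.

\paragraph{Equivalence I, Gaussian initialization}
Take $q=p$. The choice $\kappa=1$ gives their Theorem~3.6, and $\kappa=\epsilon\Lambda_0/(2Ln)$ gives their Theorem~3.7. Table~\ref{tab} compares the widths.

\paragraph{Equivalence II, leverage score initialization}
Take $q=q_\lambda/s_\lambda(\Hc)$ and $\kappa=1$. This gives their Theorem~3.9, including the explicit width in its restatement in their Section~D.5.3.\footnote{Their main text prints $T=O(\Lambda_0^{-1}\log(1/\epsilon))$. The restatement and its proof have $T=\wt O(1/\Lambda_0)$, where the logarithm also absorbs the initial error. We follow the restatement.}

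\begin{table}[ht]
\centering
\caption{Sufficient widths, omitting factors polylogarithmic in $n/(\epsilon\delta\Lambda_0)$}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Initialization} & {\bf Data} & $\kappa$ & {\bf Width in \cite{lsswy20}} & {\bf Width here}\\ \hline
Gaussian & train & $1$ & $n^4d\,\Lambda_0^{-4}\epsilon^{-1}$ & $n^4\Lambda_0^{-4}\epsilon^{-1}$\\ \hline
Gaussian & test & $\epsilon\Lambda_0/n$ & $n^{10}d\,\Lambda_0^{-10}\epsilon^{-6}$ & $n^8\Lambda_0^{-8}\epsilon^{-4}$\\ \hline
Leverage score & train & $1$ & $n^4d\,\Lambda_0^{-4}\epsilon^{-1}$ & $n^4\Lambda_0^{-4}\epsilon^{-1}$\\ \hline
Leverage score & test & $\epsilon\Lambda_0/n$ & not stated & $n^8\Lambda_0^{-8}\epsilon^{-4}$\\ \hline
\end{tabular}
\end{table}

\section{Overview of techniques}

\paragraph{Leverage score sampling}
After whitening, each sample is a matrix $Z_r$ with $0\preceq Z_r\preceq I$. Hence $Z_r^2\preceq Z_r$, so the sum of the samples controls its own variance. Resampling one term turns this into the inequality
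\begin{align*}
F'(\theta)\le\tfrac\theta2\big(F'(\theta)+2\mu F(\theta)\big),\qquad \mu=m/S,
\end{align*}
for a potential with $F(0)=s_\lambda(K)$. Integration and Markov's inequality give both sides of Eq.~\eqref{eq:spectral} together.

\paragraph{Equivalence on training data}
Let $H(t)$ be the tangent kernel of the network at time $t$. The trivial fact $H(t)\succeq0$ keeps the residual bounded. Multiplying the resulting speed of a neuron by $T$ bounds its movement. This loses only a logarithm compared with using exponential decay, because $T$ is a logarithmic multiple of the decay time. The movement bound then controls $H(t)$, which gives convergence. No step refers back to a later one.

Leverage score initialization enters through the bound $\rho_r\le n$. A neuron may then move $\sqrt n$ times faster, a factor that the movement estimate in \cite[Section~D.5.2]{lsswy20} leaves out. We keep the factor and still reach width $n^4$, because a neuron is rarely near two activation boundaries at once.

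\paragraph{Equivalence on test data}
Choose $c\in\R^n$ with $\sum_ic_i\Hc_{ij}=\Hc_{0j}$ for all $j\in[n]$. Then $u_0^*=c^\top u^*$. For the network, $u_0(t)-c^\top u(t)$ starts small when $\kappa$ is small, and only the kernel perturbation can make it grow. So the test statement follows from the training statement.

\section{Conclusion}

The four main theorems of \cite{lsswy20} follow from two short and independent arguments. In particular, the equivalence under leverage score initialization does not need the sampling theorem. We do not address the multi-layer extension outlined in their Appendix~E, and we have not optimized constants or logarithms.

\paragraph{Roadmap}
Section~\ref{sec:pre} collects three elementary tools. Section~\ref{sec:equiv} proves Theorem~\ref{thm:nn}, and Section~\ref{sec:lev} proves Theorem~\ref{thm:sampling}.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{sec:pre}

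\begin{lemma}[Hoeffding bound \cite{h63}]\label{lem:hoeffding}
Let $\overline X$ be the average of $m$ independent random variables, each confined to an interval of length $b$. For $\eta>0$, each of the events $\overline X-\E\overline X\ge\eta$ and $\overline X-\E\overline X\le-\eta$ has probability at most $\exp(-2m\eta^2/b^2)$.
\end{lemma}

\begin{lemma}[Damped linear equation]\label{lem:ode}
Let $z$ be absolutely continuous with $\dot z=-G(t)z+b(t)$ almost everywhere, where $G(t)\succeq\alpha I$, $\alpha>0$ and $\|b(t)\|\le\beta$. Then
\begin{align*}
\|z(t)\|\le e^{-\alpha t}\|z(0)\|+(1-e^{-\alpha t})\beta/\alpha\le\|z(0)\|+\beta t.
\end{align*}
\end{lemma}
\begin{proof}
Almost everywhere, $\frac{\dd}{\dd t}\|z\|\le-\alpha\|z\|+\beta$. Multiply by $e^{\alpha t}$ and integrate.
\end{proof}

\begin{lemma}[Mean value trace inequality, a case of Lemma~3.4 in \cite{mjc14}]\label{lem:trace}
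For symmetric matrices $A$ and $B$,
\begin{align*}
\tr[(A-B)(\sinh A-\sinh B)]\le\tfrac12\tr[(A-B)^2(\cosh A+\cosh B)].
\end{align*}
\end{lemma}
\begin{proof}
Let $(v_i)$ and $(v_j')$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. The two sides are the sums over $i,j$, with weights $\langle v_i,v_j'\rangle^2$, of
\begin{align*}
(a_i-b_j)(\sinh a_i-\sinh b_j)\qquad\text{and}\qquad\tfrac12(a_i-b_j)^2(\cosh a_i+\cosh b_j).
\end{align*}
The first is at most the second, since the mean of the convex function $\cosh$ over an interval is at most the mean of its endpoint values.
\end{proof}

\section{Equivalence between wide neural networks and kernel ridge regression}\label{sec:equiv}

Throughout this section the hypotheses of Theorem~\ref{thm:nn} are in force. Define
\begin{align*}
\tau=\frac{50L^2n^{3/2}}{\kappa\Lambda_0\sqrt m},\qquad \gamma=\sqrt{m_0/m}\le1 .
\end{align*}
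The number $\tau$ will bound the movement of a neuron. Substituting the value of $m_0$ and using $L\ge1$ gives
\begin{align}\label{eq:params}
\sqrt n\,\tau=\frac{\gamma\kappa\Lambda_0}{200L},\qquad
\lambda\le\frac{\gamma\kappa^2\Lambda_0^2}{8Ln},\qquad
\gamma^2\kappa\le\epsilon .
\end{align}
In particular, $\lambda\le1/2$ and $\lambda T\le1$.

\subsection{Gradient flow}\label{sec:flow}

The gate $\chi_{ir}(t)$ is $1$ if $w_r(t)^\top x_i>0$, is $0$ if $w_r(t)^\top x_i<0$, and may be any number in $[0,1]$ otherwise. Almost surely the last case does not occur at $t=0$. For $0\le i,j\le n$, put
\begin{align*}
J_i(t)=\frac1{\sqrt m}\big(a_r\sqrt{\rho_r}\,\chi_{ir}(t)\,x_i\big)_{r\in[m]}\in\R^{md},\qquad H_{ij}(t)=\langle J_i(t),J_j(t)\rangle .
\end{align*}
A gradient flow is an absolutely continuous curve that satisfies, almost everywhere,
\begin{align}\label{eq:W}
\dot W=\kappa\sum_{j=1}^n(y_j-u_j)J_j-\lambda W .
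\end{align}
Our estimates apply to every such curve. Homogeneity of $\sigma$ gives $u_i=\kappa\langle J_i,W\rangle$. The chain rule gives $\dot u_i=\kappa\langle J_i,\dot W\rangle$ almost everywhere, since the derivative of $w_r^\top x_i$ vanishes almost everywhere on its zero set. Therefore
\begin{align}\label{eq:u}
\dot u_i=\kappa^2\sum_{j=1}^nH_{ij}(t)(y_j-u_j)-\lambda u_i,\qquad 0\le i\le n .
\end{align}

\subsection{Random initialization}

\begin{lemma}[Importance weights]\label{lem:weights}
For either initialization, $\rho\le n$ wherever $q>0$, and $\E_q[\rho h]\le\E_p[h]$ for every measurable $h\ge0$. Moreover, $\E[H_{ij}(0)]=\Hc_{ij}$ for $0\le i\le n$ and $j\in[n]$.
\end{lemma}
\begin{proof}
This is immediate for $q=p$. Otherwise put $G=\Hc+\lambda I$. We have $q(w)>0$ exactly when $\phi(x_j,w)\ne0$ for some $j\in[n]$. For such $j$, sum the Cauchy--Schwarz inequality $v_j^2\le G_{jj}\,v^\top G^{-1}v$ over the columns $v$ of $\Phi(w)$. This gives
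\begin{align*}
1\le(1/2+\lambda)\tr[\Phi(w)^\top G^{-1}\Phi(w)]=(1/2+\lambda)\,\frac{s_\lambda(\Hc)}{\rho(w)}\le\frac n{\rho(w)} .
\end{align*}
The other two claims follow from $\E_q[\rho h]=\E_p[h\mathbf 1[q>0]]$, because $\phi(x_i,w)^\top\phi(x_j,w)$ vanishes where $q=0$ if $j\in[n]$.
\end{proof}

For $0\le i,j\le n$, define the slab around an activation boundary and the weighted fraction of neurons in two slabs:
\begin{align*}
B_i=\{w:|w^\top x_i|\le\tau\},\qquad P_{ij}=\frac1m\sum_{r=1}^m\rho_r\mathbf 1[w_r(0)\in B_i\cap B_j].
\end{align*}
We write $p(B)$ for the standard Gaussian measure of a set $B$.

\begin{lemma}[Slabs rarely overlap]\label{lem:slabs}
We have $p(B_i)\le\tau$ for $0\le i\le n$, and $\sum_{j=1}^np(B_i\cap B_j)\le2\tau+n\tau^2/\Lambda_0$ for $i\in[n]$.
\end{lemma}
\begin{proof}
The first bound holds because the density of $\mathcal N(0,1)$ is below $1/2$. For distinct $i,j\in[n]$, the angle $\theta_{ij}$ between $x_i$ and $x_j$ satisfies
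\begin{align*}
2\Lambda_0\le\Hc_{ii}+\Hc_{jj}-2\Hc_{ij}=1-(1-\theta_{ij}/\pi)\cos\theta_{ij}\le\theta_{ij}^2/2+\theta_{ij}/\pi .
\end{align*}
As $2\Lambda_0\le1$, this forces $\theta_{ij}\ge2\Lambda_0$. So at most one training point lies at angle less than $\Lambda_0$ from $-x_i$. That point and $x_i$ contribute at most $2\tau$ to the sum.

For every other $j$ we have $\Lambda_0\le\theta_{ij}\le\pi-\Lambda_0$. The density of $(w^\top x_i,w^\top x_j)$ is then at most $1/(2\pi\sin\theta_{ij})\le1/(4\Lambda_0)$, so $p(B_i\cap B_j)\le\tau^2/\Lambda_0$.
\end{proof}

\begin{lemma}[Concentration at initialization]\label{lem:init}
With probability at least $1-\delta$, for all $0\le i,k\le n$ and $j\in[n]$,
\begin{align*}
|u_i(0)|\le\kappa L,\qquad |H_{ij}(0)-\Hc_{ij}|\le\frac\tau{\sqrt n},\qquad P_{ik}\le p(B_i\cap B_k)+\frac\tau{\sqrt n}.
\end{align*}
\end{lemma}
\begin{proof}
The power series of $\cosh$ shows that $\cosh(\sqrt\eta\,z)\le1+\eta(\cosh z-1)$ for $\eta\in[0,1]$. Hence
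\begin{align*}
\E\big[e^{\pm f(W(0),x_i)}\big]
=\Big(\E_q\cosh\big(\sqrt{\rho/m}\,\sigma(w^\top x_i)\big)\Big)^m
\le\Big(1+\frac{\E_p[\cosh(w^\top x_i)-1]}m\Big)^m
\le e^{\sqrt e-1}<2,
\end{align*}
where the first step averages over the signs, the second uses Lemma~\ref{lem:weights} and $n\le m$, and the third uses $\E_p\cosh(w^\top x_i)=\sqrt e$. By Markov's inequality, $\Pr[|u_i(0)|>\kappa L]\le4e^{-L}$.

By Lemma~\ref{lem:weights}, $H_{ij}(0)$ and $P_{ik}$ are averages of independent variables in intervals of length $n$, with $\E H_{ij}(0)=\Hc_{ij}$ and $\E P_{ik}\le p(B_i\cap B_k)$. By Lemma~\ref{lem:hoeffding}, each one-sided deviation of size $\tau/\sqrt n$ has probability at most $e^{-2m\tau^2/n^3}\le e^{-2L}$. Since $e^{-L}\le\delta/(10n)$, the total failure probability is at most $4(n+1)e^{-L}+3(n+1)^2e^{-2L}\le\delta$.
\end{proof}

From here on we work on this event, and the argument is deterministic.

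\subsection{Upper bounding kernel perturbation}

\begin{lemma}[Residual and kernel during training]\label{lem:kernel}
For all $t\in[0,T]$, $0\le i\le n$ and $j\in[n]$,
\begin{align*}
\|Y-u(t)\|_1\le2Ln,\qquad |H_{ij}(t)-\Hc_{ij}|\le5\tau,\qquad H(t)\succeq\frac{\Lambda_0}4I .
\end{align*}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:u},
\begin{align*}
\frac{\dd}{\dd t}(Y-u)=-(\kappa^2H(t)+\lambda I)(Y-u)+\lambda Y .
\end{align*}
The Gram matrix $H(t)$ is positive semidefinite, so Lemma~\ref{lem:ode} applies with $\alpha=\lambda$. It gives $\|Y-u(t)\|\le\max\{\|Y-u(0)\|,\|Y\|\}\le2L\sqrt n$, and the first claim follows.

By Eq.~\eqref{eq:W}, $\rho_r\le n$ and $e^{\lambda T}\le3$,
\begin{align*}
\|e^{\lambda t}w_r(t)-w_r(0)\|\le T\cdot3\kappa\sqrt{n/m}\cdot2Ln\le\tau .
\end{align*}
A positive factor does not change a gate. Thus $\chi_{ir}(t)=\chi_{ir}(0)$ unless $w_r(0)\in B_i$. It follows that $|H_{ij}(t)-H_{ij}(0)|\le P_{ii}+P_{jj}\le4\tau$, and Lemma~\ref{lem:init} gives the second claim.

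Let $J(t)$ have rows $J_1(t),\dots,J_n(t)$, and let $D=J(t)-J(0)$. The same fact about gates gives $|(DD^\top)_{ij}|\le P_{ij}$. Hence
\begin{align*}
\|D\|^2\le\max_{i\in[n]}\sum_{j=1}^nP_{ij}\le2\tau+\frac{n\tau^2}{\Lambda_0}+\sqrt n\,\tau\le4\sqrt n\,\tau\le\frac{\Lambda_0}{50},
\end{align*}
where the first step bounds the norm of a symmetric matrix by its largest absolute row sum, the second uses Lemmas~\ref{lem:slabs} and~\ref{lem:init}, and the last two use Eq.~\eqref{eq:params}. Likewise $\|H(0)-\Hc\|\le\sqrt n\,\tau\le\Lambda_0/200$. Every unit vector $v$ therefore satisfies
\begin{align*}
\sqrt{v^\top H(t)v}=\|J(t)^\top v\|\ge\|J(0)^\top v\|-\|D\|\ge\sqrt{199\Lambda_0/200}-\sqrt{\Lambda_0/50}\ge\sqrt{\Lambda_0}/2 ,
\end{align*}
which is the third claim.
\end{proof}

\subsection{Main result for training data prediction}

\begin{proof}[Proof of Theorem~\ref{thm:nn}, part 1]
We have $Y-u^*=\lambda(\kappa^2\Hc+\lambda I)^{-1}Y$. Hence
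\begin{align*}
\kappa^2\Hc(Y-u^*)=\lambda u^*,\qquad \|Y-u^*\|\le\frac{\lambda L\sqrt n}{\kappa^2\Lambda_0}.
\end{align*}
By Eq.~\eqref{eq:u} and the identity on the left, $z=u-u^*$ satisfies
\begin{align*}
\dot z=-(\kappa^2H(t)+\lambda I)z+\kappa^2(H(t)-\Hc)(Y-u^*).
\end{align*}
Also $\|z(0)\|\le2L\sqrt n$, because $\|u^*\|\le\|Y\|$. Lemma~\ref{lem:kernel} gives $\|H(t)-\Hc\|\le5n\tau$ and lets us apply Lemma~\ref{lem:ode} with $\alpha=\kappa^2\Lambda_0/4=2L/T$. We obtain
\begin{align}\label{eq:train}
\|u(T)-u^*\|\le2L\sqrt n\,e^{-2L}+\frac{20Ln^{3/2}\tau\lambda}{\kappa^2\Lambda_0^2}
\le\sqrt n\,e^{-L}+\frac{\gamma^2\kappa\Lambda_0}{10}\le\frac{\epsilon\Lambda_0}5,
\end{align}
where the second step uses $2L\le e^L$ and Eq.~\eqref{eq:params}, and the last uses the lower bound on $L$ and $\gamma^2\kappa\le\epsilon$.
\end{proof}

\subsection{Main result for test data prediction}

\begin{proof}[Proof of Theorem~\ref{thm:nn}, part 2]
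Let $c\in\R^n$ solve $\sum_{i=1}^nc_i\Hc_{ij}=\Hc_{0j}$ for $j\in[n]$, so that $u_0^*=c^\top u^*$. The matrix $(\Hc_{ij})_{0\le i,j\le n}$ is positive semidefinite, and its quadratic form at $(1,-c)$ equals $1/2-c^\top\Hc c$. Thus
\begin{align*}
\|c\|\le(2\Lambda_0)^{-1/2},\qquad \nu:=1+\|c\|_1\le\sqrt{2n/\Lambda_0}\le\sqrt n/\Lambda_0 ,
\end{align*}
where we used $\Lambda_0\le1/2$. By Eq.~\eqref{eq:u}, the scalar $g=u_0-c^\top u$ satisfies
\begin{align*}
\dot g=-\lambda g+\kappa^2\sum_{j=1}^n\Big(H_{0j}(t)-\sum_{i=1}^nc_iH_{ij}(t)\Big)(y_j-u_j).
\end{align*}
The large bracket vanishes when each entry of $H(t)$ is replaced by that of $\Hc$. By Lemma~\ref{lem:kernel}, it is therefore at most $5\tau\nu$ in absolute value. Hence
\begin{align*}
|g(T)|\le\kappa L\nu+T\kappa^2\cdot5\tau\nu\cdot2Ln\le\kappa L\nu\,(1+0.4\sqrt n)\le1.4\,\frac{\kappa Ln}{\Lambda_0}\le0.7\epsilon,
\end{align*}
where the first step uses Lemmas~\ref{lem:ode}, \ref{lem:init} and~\ref{lem:kernel}, the second uses Eq.~\eqref{eq:params}, and the last two use the bounds on $\nu$ and $\kappa$. Together with Eq.~\eqref{eq:train}, this gives
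\begin{align*}
|u_0(T)-u_0^*|\le|g(T)|+\|c\|\,\|u(T)-u^*\|\le0.7\epsilon+0.1\epsilon\le\epsilon ,
\end{align*}
as claimed.
\end{proof}

\section{Leverage score sampling for approximating kernels}\label{sec:lev}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
{\bf Whitening.} Put $R=(K+\lambda I)^{-1/2}$, $M=RKR$ and $\mu=m/S$. Then $0\preceq M\preceq I$ and $s:=\tr M=s_\lambda(K)>1/2$. Define
\begin{align*}
Z_r=\frac{p(w_r)}{\wt q(w_r)}\,R\,\Phi(w_r)\Phi(w_r)^\top R,\qquad N=\E Z_r,\qquad A=\sum_{r=1}^m(Z_r-N).
\end{align*}
The matrix $Z_r$ is positive semidefinite with trace $q_\lambda(w_r)/\wt q(w_r)\le1$, so $Z_r^2\preceq Z_r\preceq I$. Since $p\,\Phi\Phi^\top$ vanishes wherever $\wt q$ does, $N=M/S$. Consequently $A=\mu R(\overline\Psi\,\overline\Psi^\top-K)R$, and Eq.~\eqref{eq:spectral} says exactly that $\|A\|\le\epsilon\mu$.

{\bf A differential inequality.} For $0\le\theta\le1/2$, let
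\begin{align*}
C_\theta=\cosh(\theta A)-I\succeq0,\qquad F(\theta)=s+\E\tr C_\theta .
\end{align*}
As $A$ is bounded, $F'(\theta)=\E\tr[A\sinh(\theta A)]\ge0$. Let $Z_r'$ be an independent copy of $Z_r$, and put $\Delta_r=Z_r-Z_r'$ and $A_r=A-\Delta_r$. Swapping $Z_r$ and $Z_r'$ preserves the joint law, exchanges $A$ with $A_r$, and negates $\Delta_r$. Hence
\begin{align*}
F'(\theta)
&=\sum_r\E\tr[\Delta_r\sinh(\theta A)]\\
&=\frac12\sum_r\E\tr[\Delta_r(\sinh(\theta A)-\sinh(\theta A_r))]\\
&\le\frac\theta2\sum_r\E\tr[\Delta_r^2\cosh(\theta A)],
\end{align*}
where the first step uses that $Z_r'$ has mean $N$ and is independent of $A$, the second uses the swap, and the third uses Lemma~\ref{lem:trace} and the swap again. Averaging over the copies and using $Z_r^2\preceq Z_r$ gives
\begin{align*}
\sum_r\E[\Delta_r^2\mid Z_1,\dots,Z_m]\preceq\sum_r(Z_r-Z_rN-NZ_r+N)\preceq A-AN-NA+2\mu M,
\end{align*}
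where the last step drops $-2mN^2$. Now $\cosh(\theta A)=I+C_\theta$ is positive semidefinite, $\E A=0$, and $A$ commutes with $C_\theta$. Therefore
\begin{align*}
F'(\theta)\le\frac\theta2\Big(\E\tr[(I-2N)AC_\theta]+2\mu\big(s+\E\tr[MC_\theta]\big)\Big)\le\frac\theta2\big(F'(\theta)+2\mu F(\theta)\big).
\end{align*}
In the last step, the first term is bounded using $\|I-2N\|\le1$ and $|a|(\cosh(\theta a)-1)\le a\sinh(\theta a)$ for real $a$. The second is bounded using $M\preceq I$.

{\bf The tail bound.} Since $\theta\le1/2$, we get $F'(\theta)\le\frac43\mu\theta F(\theta)$. As $F(0)=s$, this gives $F(\epsilon)\le s\,e^{2\mu\epsilon^2/3}$. On the event $\|A\|>\epsilon\mu$,
\begin{align*}
s+\tr C_\epsilon\ge\cosh(\mu\epsilon^2)-\tfrac12\ge\tfrac14e^{\mu\epsilon^2}.
\end{align*}
By Markov's inequality, this event has probability at most $4s\,e^{-\mu\epsilon^2/3}$. The assumption on $m=\mu S$ makes this at most $\delta$.
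\end{proof}

\end{document}
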